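# THE SHARP THRESHOLD FOR DETECTING A LINE IN A POISSON SCATTER OF UNKNOWN SMOOTH INTENSITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Points are placed arbitrarily in an unknown $\delta\times h$ strip and added to a planar Poisson process of intensity $\ell f$. The function $f$ is unknown and bounded away from zero and infinity, and its gradient has a known Lipschitz constant. Assume that $\delta$ lies between two negative powers of $\ell$, that $\ell^{-1/2}\le h\to0$, and that $\delta/h\to0$. We determine, to within a factor $1+o(1)$, how many points must be added for detection to be possible in the minimax sense. The threshold is the largest of three quantities. One is a Poisson large-deviation quantile, and the other two are values of variational problems that balance the curvature of $f$ against noise. A single procedure attains it without knowing the size, position or direction of the strip. If also $\ell\delta h\to\infty$ and $\ell h\delta^5(\log\ell)^2\to0$, that procedure has the exact minimax power function among tests whose false-alarm probability vanishes. These results sharpen, extend and correct the order-of-magnitude theory of Hall, Tajvidi and Malin (2006).

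KEYWORDS. Detection boundary, large-deviation probability, minimax test, optimal recovery, Poisson process, Radon transform, scan statistic.

SHORT TITLE. Threshold for detecting lines.

## 1. INTRODUCTION

A disturbance that moves along a geological fault at constant speed leaves a nearly straight trace in a space-time plot of earthquakes. The trace has to be found against a background whose intensity is uneven and unknown. Hall, Tajvidi and Malin (2006), referred to below as HTM, modelled the background as Poisson with intensity $\ell f$, where $f$ has two bounded derivatives, and the trace as $n$ further points in a strip of width $\delta$ and length $h$. They compared the count in each thin strip with the counts beside it, and asked how large $n$ must be for the trace to be found. Their answer concerns orders of magnitude, and assumes that $\ell\delta h\to\infty$ and $h=O(\ell^{-(1/6)-\epsilon})$.

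We answer this question with the exact constant, and remove both restrictions. The strip must still be short and thin, in the sense of condition (3.1) below. The threshold is
$$n^*=\max(n_0,n_1,n_2),$$
with terms defined at (3.2). It covers strips so narrow that a bounded number of points is enough, and strips so wide that the roughness of $f$ is the only obstacle. Throughout the range treated by HTM we obtain more, namely the exact minimax power function. That result also shows that their sufficient condition for detection lacks a factor $(\log\ell)^{1/2}$.

The main difficulty arises when bias and noise are of the same order. There are about $\delta^{-2}$ essentially different strips, and any one of them might be aligned with a ridge of $f$. It is natural to allow for the greatest possible bias in all $\delta^{-2}$ tests, but this is wasteful. For suitable kernels, a given $f$ can produce appreciable bias in only about $(\delta h)^{-1}$ strips, since it cannot have ridges in many directions at once. We therefore require a strip to pass two tests. One allows for full bias and for $(\delta h)^{-1}$ comparisons. The other allows for almost no bias and for $\delta^{-2}$ comparisons. The terms $n_1$ and $n_2$ are the costs of these tests, and we prove that neither cost can be avoided.

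Much is known about related problems. Arias-Castro, Donoho and Huo (2005) study detection thresholds for segments and other shapes in Gaussian white noise. The same authors (2006) detect curves in uniform clutter, with a number of points that is optimal up to a constant factor. Lezama *et al.* (2015) control false alignments using local density estimates. Sharp constants for scan statistics, obtained from scale-dependent critical points and approximating families, are given by Dümbgen and Spokoiny (2001) and Walther (2010). Rivera and Walther (2013) obtain them for an interval in a Poisson process whose intensity is known up to a factor. Sharpnack and Arias-Castro (2016) and König, Munk and Werner (2020) derive normal approximations to the power of scans over axis-parallel boxes with a known baseline. Arias-Castro and Wang (2015) treat small Poisson counts with known means. The form of $n_0$ is what this literature would lead one to expect. To our knowledge it contains no counterpart of the three-term threshold, or of the two-test rule, for an unknown smooth background.

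Several of our tools are borrowed. The use of flanking strips comes from HTM. The link between minimax constants and optimal recovery is due to Donoho (1994); see Lepski and Tsybakov (2000) for testing. Our lower bounds use truncated second moments, as in Ingster and Suslina (2003). Our count of biased strips adapts the Plancherel argument behind the smoothing property of the Radon transform (Natterer, 1986).

## 2. METHODOLOGY

We look for lines centred in $\mathcal D=[0,1]^2$, using data from $\mathcal D_+=[-3,4]^2$. Fix $0<f_-<f_+$ and $L>0$. Let $\mathcal F$ be the class of functions $f:\mathcal D_+\to[f_-,f_+]$ whose gradient is Lipschitz with constant $L$. The background $\mathcal P$ is Poisson with intensity $\ell f$, where $f\in\mathcal F$. Write $N(\cdot)$ for the number of data in a set, and put $r=\lceil\log\ell\rceil$.

A strip $\mathcal A$ is a closed rectangle of width $\delta$ and length $h\ge\delta$. We give it coordinates $x_1$ (along) and $x_2$ (across), with origin at its centre, and define
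$$\mu=\ell\int_{\mathcal A}f,\qquad b=L\ell h\delta^3,\qquad \Lambda_1=\log\{1/(\delta h)\},\qquad \Lambda_2=2\log(1/\delta).$$
Note that $\frac12\Lambda_2\le\Lambda_1\le\Lambda_2$ when $h\le1$. Put $\xi(x)=(1+x)\log(1+x)-x$, and let $q(\mu,t)$ be the positive solution of
$$\mu\,\xi(q/\mu)=t,$$
with $q(0,t)=0$.

Let $I=[-\frac12,\frac12]$. Write $\mathcal K_1$ for the set of bounded, compactly supported Borel functions $\psi$ such that $\psi\ge1$ on $I$ and $\int\psi=\int y\,\psi(y)\,dy=0$. Each such kernel equals $\Psi''$ almost everywhere, for a unique compactly supported $C^1$ function $\Psi$ with Lipschitz derivative. Let $\mathcal K_2$ consist of those $\psi\in\mathcal K_1$ for which also $\int y^2\psi(y)\,dy=0$, or equivalently $\int\Psi=0$. Define
$$\psi_{\mathcal A}(x)=\psi(x_2/\delta)\,1(|x_1|\le h/2),$$
and define $\Psi_{\mathcal A}$ likewise. Let $T_\psi$ be the sum of $\psi_{\mathcal A}$ over the data.

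For an integer $K\ge1$, let $\psi_K$ equal 1 on $I$, equal $-\frac{19}{24K}+\frac1{96K^3}$ for $K<|y|\le2K$, equal $\frac7{24K}-\frac1{96K^3}$ for $2K<|y|\le3K$, and vanish elsewhere. Direct calculation gives, for an absolute constant $C$,
$$\psi_K\in\mathcal K_2,\qquad |\psi_K|\le1,\qquad \|\psi_K\|_2^2\le1+4/K,\qquad \|\Psi_K\|_1\le CK^2. \tag{2.1}$$
For $j=1,2$, fix a sequence in $\mathcal K_j$ whose pairs $(\|\Psi\|_1,\|\psi\|_2)$ are dense among all such pairs from $\mathcal K_j$. Let $\mathcal K_j(r)$ contain $\psi_1,\ldots,\psi_r$, together with those of the first $r$ terms of the sequence that satisfy $|\psi|\le r$ and vanish outside $[-3r,3r]$.

The strips to be tested form a net. Their widths and lengths are integer powers of $1+r^{-2}$, subject to
$$e^{-r^2}\le\delta\le e^{-\sqrt r},\qquad \max(\delta,\ell^{-1/2})\le h\le1 .$$
For each size, the directions are the multiples of $r^{-2}\delta/h$ in $[0,\pi)$. For each direction, the centres are the points in $[-1,2]^2$ of a lattice with spacing $r^{-2}h$ along the strip and $r^{-2}\delta$ across it. There are $O(r^7)$ sizes, and $O(r^6\delta^{-2})$ strips of each size.

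To estimate $\mu$, put $w=\max\{\delta,r^7/(\ell h)\}$, and use the flanks $\mathcal B=\{|x_1|\le h/2,\ \delta/2<|x_2|\le\delta/2+w\}$:
$$\hat\mu=(1+r^{-2})\,\delta\,N(\mathcal B)/(2w).$$
With $m=\sup\psi$, and with $C_0$ a large absolute constant, define the critical points
$$\tau_j(\psi)=m\,q\big(\hat\mu\|\psi\|_2^2/m^2,\ \Lambda_j+C_0\log r\big),\qquad j=1,2 .$$
We *flag* a strip of the net if both of the following hold:
$$T_\psi>b\,\|\Psi\|_1+\tau_1(\psi)\quad\text{for some }\psi\in\mathcal K_1(r), \tag{2.2}$$
$$T_\psi>b/r+\tau_2(\psi)\quad\text{for some }\psi\in\mathcal K_2(r). \tag{2.3}$$
The only model parameters used are $\ell$ and $L$. The rule is designed for asymptotic analysis, and we make no claims about its performance in small samples.

## 3. THEORETICAL PROPERTIES

All limits are taken as $\ell\to\infty$. We begin with false alarms.

**Theorem 3.1.** *There is an absolute constant $C$ such that, if $C_0>C$ and no points are added to $\mathcal P$, the probability that some strip is flagged is $O(r^{C-C_0})$, uniformly in $f\in\mathcal F$. If points are added in any manner then, except on an event of that probability, every flagged strip has an added point in its enlargement $\{|x_1|\le h/2,\ |x_2|\le3r\delta\}$.*

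From now on such a $C_0$ is fixed. Suppose points are added in a $\delta\times h$ strip $\mathcal A$ centred in $\mathcal D$, where for some $\epsilon>0$,
$$\ell^{-1/\epsilon}\le\delta\le\ell^{-\epsilon},\qquad \ell h^2\ge1,\qquad h\to0,\qquad \delta/h\to0. \tag{3.1}$$
The strip need not belong to the net. The positions of the added points within it are arbitrary, and may depend on $\mathcal P$. Both $\mathcal A$ and $f\in\mathcal F$ may vary with $\ell$, so the conclusions below are uniform in them.

Put $a_1=2$ and $a_2=1$, and define
$$\omega_j(b,\sigma)=\inf_{\psi\in\mathcal K_j}\big(a_j\,b\,\|\Psi\|_1+\sigma\|\psi\|_2\big),\qquad \sigma_j=(2\mu\Lambda_j)^{1/2}.$$
The threshold is
$$n^*=\max(n_0,n_1,n_2),\qquad n_0=q(\mu,\Lambda_2),\quad n_1=\omega_1(b,\sigma_1),\quad n_2=\omega_2(b,\sigma_2). \tag{3.2}$$

**Theorem 3.2.** *Assume (3.1), and let $\eta>0$. If at least $(1+\eta)n^*$ points are added in $\mathcal A$ then, with probability converging to 1, the procedure flags a strip that contains $\mathcal A$ and has width $\{1+o(1)\}\delta$ and length $\{1+o(1)\}h$.*

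The converse applies to all procedures, including those that know $\delta$ and $h$, and holds at every local level $\kappa$ of the intensity.

**Theorem 3.3.** *Assume (3.1), and fix $\kappa\in(f_-,f_+)$ and $\eta\in(0,1)$. Compute $n^*$ with $\mu=\kappa\ell\delta h$, and let $n\le(1-\eta)n^*$ be a nonnegative integer. Then there exist $f_0=f_{0,\ell}\in\mathcal F$ and a random choice of*

- *a $\delta\times h$ strip $\mathcal A$ centred in $\mathcal D$,*
- *a function $f\in\mathcal F$ with $|f-\kappa|\le h+r^{-1}$ on $\mathcal A$, and*
- *at least $n$ points in $\mathcal A$,*

*with the following property. The law of the data formed by adding these points to a Poisson process of intensity $\ell f$ is at total variation distance $o(1)$ from the law of a Poisson process of intensity $\ell f_0$. In particular, for every test, the sum of the worst-case false-alarm and miss probabilities is at least $1-o(1)$.*

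We show in section 4.1 that each $\omega_j$ is continuous, and that
$$\omega_j(0,\sigma)=\sigma,\qquad \omega_j(b,\sigma)\ge\sigma+\frac b{32},\qquad \omega_1(b,0)=\frac b{16},\qquad \omega_2(b,0)\le\frac b{18\sqrt3}. \tag{3.3}$$
Since $b\asymp\mu\delta^2$, the threshold behaves as follows under (3.1).

| Expected background count $\mu$ in the strip | Asymptotic value of $n^*$ |
|---|---|
| $\mu=o(\log\ell)$ | $\Lambda_2/\log(\Lambda_2/\mu)$ |
| $\mu\asymp\log\ell$ | $\mu\,\xi^{-1}(\Lambda_2/\mu)$ |
| $\log\ell\ll\mu\ll\delta^{-4}\log\ell$ | $2\{\mu\log(1/\delta)\}^{1/2}$ |
| $\mu\asymp\delta^{-4}\log\ell$ | $\max(n_1,n_2)$ |
| $\mu\gg\delta^{-4}\log\ell$ | $L\ell h\delta^3/16$ |

For example, if $h=\ell^{-1/4}$ and $\delta=\ell^{-7/4}$ then $n^*\to\frac72$. Four added points can then be detected, and three cannot. It also follows from (3.3) that $n^*\sim n_0$ if and only if $\ell h\delta^5=o(\log\ell)$. This is therefore the exact condition under which ignorance of $f$ costs nothing to first order.

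Both terms in the fourth row are needed. Take $h=\ell^{-a}$ with $0<a<\frac16$, and let $b/\sigma_2$ converge to a positive constant. Then $\Lambda_1/\Lambda_2\to(1+4a)/(2-2a)<1$. By (3.3), $n_2$ is strictly the largest term when that constant is small, and $n_1$ is when it is large. A single test that allowed for full bias in all $\delta^{-2}$ comparisons would lead, by our power calculation, to $\omega_1(b,\sigma_2)$. This exceeds $n_1$ by at least $\sigma_2-\sigma_1$.

Next we resolve the transition on the finer scale $\mu^{1/2}$. Let $\Phi$ denote the standard normal distribution function.

**Theorem 3.4.** *Assume (3.1) and $\ell\delta h\to\infty$, and let $n=n(\ell)$ be any sequence of nonnegative integers.*

*(a) Suppose also that $\ell h\delta^5(\log\ell)^2\to0$. If $n$ points are added in $\mathcal A$, then a strip as in Theorem 3.2 is flagged with probability at least $\Phi\{(n-n_0)/\mu^{1/2}\}-o(1)$.*

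*(b) Let $f$ be a known constant. For any sequence of tests whose false-alarm probability converges to 0, there are $\delta\times h$ strips centred in $\mathcal D$ for which the power against $n$ independent, uniformly distributed added points is at most $\Phi\{(n-n_0)/\mu^{1/2}\}+o(1)$.*

The conditions of HTM are $h=O(\ell^{-(1/6)-\epsilon})$, $\ell^{1-\epsilon}h^2\to\infty$, $\ell\delta h\to\infty$ and $\delta/h\to0$. They imply those of Theorem 3.4(a), with $\ell h\delta^5=O(\ell^{-6\epsilon})$. In that range $L$ need not be known either. Replacing it by $\log\ell$ in the rule eventually raises the critical points, so Theorem 3.1 persists. The proof of Theorem 3.4(a) is unaffected, because $b$ gains only a logarithmic factor.

Theorems 4.1 and 4.2 of HTM, in the manuscript version available to us, together assert that vanishing false-alarm probability and full power are attained when $n/(\ell\delta h)^{1/2}\to\infty$ and $n/\log\ell$ is sufficiently large. This cannot hold as stated. The choice $f\equiv1$, $h=\ell^{-1/4}$, $\delta=\ell^{-1/2}$ and $n=\lfloor\ell^{1/8}(\log\ell)^{1/4}\rfloor$ meets their conditions, but the bound in Theorem 3.4(b) then converges to 0.

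## 4. TECHNICAL ARGUMENTS

Below, $C$ and $C'$ denote positive constants whose values may change. Exponents of $r$ are always absolute constants, and $\ell$ is taken sufficiently large. Under (3.1) we have $\Lambda_1\asymp\Lambda_2\asymp r$.

*4.1. Preliminaries.* The bounds $x^2/(2+2x/3)\le\xi(x)\le x^2/2$, valid for $x\ge0$, give
$$(2\mu t)^{1/2}\le q(\mu,t)\le(2\mu t)^{1/2}+t. \tag{4.1}$$
The function $q$ is homogeneous of degree 1. It is increasing in each argument, since $\xi^{-1}$ is concave and increasing and vanishes at 0. Hence multiplying either argument by $a\ge1$ multiplies $q$ by at most $a$. In particular $q\{\mu,\Lambda_2+O(\log r)\}\sim n_0$ under (3.1). If also $\mu\to\infty$, then
$$q\{\mu,\Lambda_2+O(\log r)\}=n_0+o(\mu^{1/2}). \tag{4.2}$$
To see this, note that $\partial q/\partial t=1/\log(1+q/\mu)$. For any fixed $\mu_0\le\mu$, and $t\asymp r$,
$$\mu^{1/2}\log(1+q/\mu)\ge\mu^{1/2}\log\{1+(2t/\mu)^{1/2}\}\ge\mu_0^{1/2}\log\{1+(2t/\mu_0)^{1/2}\}\sim\tfrac12\mu_0^{1/2}\log r,$$
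because $x\log(1+a/x)$ increases with $x$. Since $\mu_0$ is arbitrary, (4.2) follows.

Each $\omega_j$ is nondecreasing and homogeneous of degree 1, and so is lower semicontinuous on $[0,\infty)^2$. As an infimum of linear functions it is also upper semicontinuous. The identity $\omega_j(0,\sigma)=\sigma$ follows from $\|\psi\|_2\ge1$ and (2.1).

Let $u$ be the $C^1$ function supported on $I$ with $u''=-1$ for $|y|<\frac14$ and $u''=1$ for $\frac14<|y|<\frac12$. Then $u\ge0$, and for every $\psi\in\mathcal K_1$,
$$\tfrac1{32}=\int u\le\int u\psi=\int u''\Psi\le\|\Psi\|_1 .$$
In the other direction, take $\Psi(y)=\frac12(y^2-a)\zeta(y)$, where $\zeta$ is a smooth cutoff equal to 1 on $I$, and let the support of $\zeta$ shrink to $I$. If $a=\frac1{16}$ then $\|\Psi\|_1\to\frac1{32}$. If $a$ is chosen to make $\int\Psi=0$, then $a\to\frac1{12}$ and $\|\Psi\|_1\to1/(18\sqrt3)$. This proves (3.3).

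It suffices to prove Theorems 3.2 and 3.3 along subsequences, so we may assume that one of two cases holds.

*Case I: $b/\sigma_2\to0$.* Here $n_j\le\omega_j(b,\sigma_2)\sim\sigma_2\le n_0$, and so $n^*\sim n_0$.

*Case II: $\sigma_j/b\to s_j<\infty$ for $j=1,2$.* Here $\mu\ge C^{-1}\delta^{-4}$, because $b\asymp\mu\delta^2$. Therefore $r+\mu^{1/2}=o(b)$ and $n_0\sim\sigma_2\le n_2$, whence
$$n^*\sim b\,\max_{j=1,2}\omega_j(1,s_j)\to\infty. \tag{4.3}$$

*4.2. Proof of Theorem 3.1.* First suppose no points are added. Two integrations by parts give
$$ET_\psi=\ell\delta^2\int\frac{\partial^2f}{\partial x_2^2}\,\Psi_{\mathcal A},\qquad |ET_\psi|\le b\,\|\Psi\|_1. \tag{4.4}$$
For kernels in $\mathcal K_2(r)$, few strips come close to this bound.

**Lemma 4.1.** *Let $f\in\mathcal F$ and $\psi\in\mathcal K_2(r)$. Among the strips of size $\delta\times h$ in the net, at most $r^C/(\delta h)$ satisfy $|ET_\psi|>b/r$, where $C$ is absolute.*

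*Proof.* Let $H$ equal $L^{-1}$ times the Hessian of $f$ on $\mathcal D_+$, and 0 elsewhere. In the Frobenius norm, $|H|\le\sqrt2$. Let $\mathcal A(x,\theta)$ be the $\delta\times h$ strip with centre $x$ and direction $\theta$, and put
$$W(x,\theta)=(\delta h)^{-1}\int H\,\Psi_{\mathcal A(x,\theta)} .$$
By (4.4), each strip counted in the lemma has $|W|>1/r$.

The function $\Psi$ vanishes outside $[-3r,3r]$, satisfies $|\Psi|+|\Psi'|\le r^C$, and has integral 0. So its Fourier transform obeys $|\hat\Psi(t)|\le r^C\min(1,|t|)$, and hence $|\hat\Psi(t)|^2\le r^C|t|$. At frequency $\zeta$, the squared modulus of the transform of $(\delta h)^{-1}\Psi_{\mathcal A(0,\theta)}$ is therefore at most
$$r^C\delta|\zeta|\,\min\big\{1,\big(\tfrac12h|\zeta|\cos\theta'\big)^{-2}\big\},$$
where $\theta'$ is the angle between $\zeta$ and the strip. The integral of the minimum over all directions is at most $C/(h|\zeta|)$. Plancherel's theorem now gives
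$$\int_0^{2\pi}\!\!\int_{\mathbb R^2}|W(x,\theta)|^2\,dx\,d\theta\le r^C\delta/h. \tag{4.5}$$

Move the centre of a strip by at most $\lambda h$ along it and $\lambda\delta$ across it, and turn it through at most $\lambda\delta/h$, where $\lambda\le1$. On the support of $\Psi_{\mathcal A}$, before or after the motion, $x_1/h$ and $x_2/\delta$ change by $O(r\lambda)$. Hence $\Psi_{\mathcal A}$ changes by at most $r^C\lambda\delta h$ in $L^1$, and $W$ changes by at most $r^C\lambda$.

Take $\lambda=r^{-C'}$, with $C'\ge3$ large. Each counted strip is then the centre of a box in $(x,\theta)$-space, of volume $8\lambda^3\delta^2$, on which $|W|>1/(2r)$. Different strips of the net give disjoint boxes. By (4.5) their number is at most $r^C(\delta/h)\delta^{-2}$. ∎

Members of $\mathcal F$ have uniformly bounded gradients and are bounded below. So, uniformly over the net and over $|x_2|\le3r\delta+w$,
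$$\ell\int_{-h/2}^{h/2}f(x_1,x_2)\,dx_1=\{1+o(r^{-2})\}\,\mu/\delta .$$
Therefore $EN(\mathcal B)=\{1+o(r^{-2})\}\,2w\mu/\delta$, and $v\equiv\operatorname{var}T_\psi=\{1+o(r^{-2})\}\,\mu\|\psi\|_2^2$. Since $EN(\mathcal B)\ge2f_-r^7$, Chernoff's bound shows that
$$1+\tfrac12r^{-2}\le\hat\mu/\mu\le1+2r^{-2} \tag{4.6}$$
fails for a given strip with probability at most $2\exp(-r^3/C)$. The net has $\exp\{O(r^2)\}$ members. So (4.6) holds for all of them except on an event of probability $O(e^{-r})$, and then $v\le\hat\mu\|\psi\|_2^2$ throughout.

As $(e^x-1-x)/x^2$ is increasing, for $s>0$ we have
$$\log E\exp\{s(T_\psi-ET_\psi)\}=\ell\int\big(e^{s\psi_{\mathcal A}}-1-s\psi_{\mathcal A}\big)f\le(v/m^2)(e^{sm}-1-sm).$$
Optimising over $s$ gives Bennett's inequality,
$$P\{T_\psi-ET_\psi>m\,q(v/m^2,t)\}\le e^{-t}. \tag{4.7}$$

Call a strip *exceptional* if $|ET_\psi|>b/r$ for some $\psi\in\mathcal K_2(r)$. This property is not random. By Lemma 4.1 there are at most $r^Ce^{\Lambda_1}$ exceptional strips of each size, and there are at most $r^Ce^{\Lambda_2}$ others.

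Suppose (4.6) holds. If an exceptional strip is flagged then, by (2.2) and (4.4), the event in (4.7) occurs for some $\psi\in\mathcal K_1(r)$, with $t=\Lambda_1+C_0\log r$. If any other strip is flagged then, by (2.3), that event occurs for some $\psi\in\mathcal K_2(r)$, with $t=\Lambda_2+C_0\log r$. Summing (4.7) over strips, kernels and sizes gives the bound $O(r^{C-C_0})$.

Finally, suppose points are added, but none in the enlargement of a given strip. Its statistics $T_\psi$ are unchanged, and $\hat\mu$ can only increase. It is therefore flagged only if it would have been flagged using $\mathcal P$ alone. This proves the second assertion.

*4.3. Proofs of Theorems 3.2 and 3.4(a).* Choose a size $\delta'\times h'$ in the net with $\delta'/\delta$ and $h'/h$ in $[1+5r^{-2},1+7r^{-2}]$. Take the nearest direction, and then the nearest centre, to those of $\mathcal A$, and call the resulting strip $\mathcal A'$. In the coordinates of $\mathcal A'$, points of $\mathcal A$ satisfy
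$$|x_1|\le\tfrac12h+\tfrac32r^{-2}h'\le\tfrac12h',\qquad |x_2|\le\tfrac12\delta+\tfrac32r^{-2}\delta'\le\tfrac12\delta' .$$
Thus $\mathcal A\subseteq\mathcal A'$. Passing from $\mathcal A$ to $\mathcal A'$ multiplies $\mu$ and $b$ by $1+O(r^{-2})$, and changes each $\Lambda_j$ by $o(1)$.

The added points do not affect the estimator $\hat\mu$ for $\mathcal A'$, so we may assume (4.6). If there are $n$ of them, they increase each $T_\psi$ for $\mathcal A'$ by at least $n$. Let $Z_\psi$ be the value of $T_\psi-ET_\psi$ computed from $\mathcal P$ alone. By (4.4), the inequality in (2.2) (for $j=1$) or in (2.3) (for $j=2$) holds for $\mathcal A'$ whenever
$$n+Z_\psi>\{1+o(1)\}\,a_jb\,\|\Psi\|_1+2b/r+\tau_j(\psi). \tag{4.8}$$
The kernel $\psi_K$, with $K\le r$, may be used in both tests. By (2.1) and the properties of $q$, the strip $\mathcal A'$ is therefore flagged if
$$n+Z_{\psi_K}>(1+C/K)\,q(\mu,\Lambda_2+C\log r)+CK^2b. \tag{4.9}$$

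In Case I, let $K\to\infty$ so slowly that $K\le r$ and $K^2b=o(\sigma_2)$. The right-hand side of (4.9) is then $\{1+o(1)\}n_0$. By Chebyshev's inequality and (4.1), $Z_{\psi_K}=O_p(\mu^{1/2})=o_p(n_0)$. So (4.9) holds with probability converging to 1.

In Case II, choose for each $j$ a fixed kernel from the $j$th dense sequence, such that
$$a_j\|\Psi\|_1+s_j\|\psi\|_2<(1+\tfrac12\eta)\,\omega_j(1,s_j).$$
It eventually belongs to $\mathcal K_j(r)$. By (4.1), $\tau_j(\psi)\le\{1+o(1)\}\sigma_j\|\psi\|_2+O(r)$. Also $Z_\psi=O_p(\mu^{1/2})=o_p(b)$ and $r=o(b)$. In view of (4.3), inequality (4.8) holds for both $j$ with probability converging to 1. This proves Theorem 3.2.

Under the conditions of Theorem 3.4(a), $\gamma\equiv br/\mu^{1/2}\to0$. Take $K=\min\{r,\lceil r^{1/2}\gamma^{-1/4}\rceil\}$. Then $K^2b\le4\gamma^{1/2}\mu^{1/2}$ and $K/r^{1/2}\to\infty$. Moreover, since $\gamma\le Cr\mu^{1/2}\delta^2$,
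$$r/K\le1+r^{1/2}\gamma^{1/4}\le1+Cr^{3/4}\delta^{1/2}\mu^{1/8}=o(\mu^{1/2}).$$
By (4.1) it follows that $n_0/K=o(\mu^{1/2})$. By (4.2), the right-hand side of (4.9) is then $n_0+o(\mu^{1/2})$.

The variable $Z_{\psi_K}$ is a centred Poisson integral of a function bounded by 1, and its variance is asymptotic to $\mu\to\infty$. Hence $Z_{\psi_K}/\mu^{1/2}$ is asymptotically standard normal, and Theorem 3.4(a) follows.

*4.4. Proofs of Theorem 3.3 in Case I and of Theorem 3.4(b).* We use the following form of the truncated second-moment argument.

**Lemma 4.2.** *Let $P_1,\ldots,P_M$ have densities $R_1,\ldots,R_M$ with respect to $P_0$, and let $\bar P$ be their average. Suppose that*
$$M^{-2}\sum_{i\ne k}E_0(R_iR_k)\le1+o(1),$$
*and that $R_i=o(M)$ on an event $G_i$, uniformly in $i$. Put $p=\max_iP_i(G_i^c)$. Then any test whose size under $P_0$ is $o(1)$ has power at most $p+o(1)$ against $\bar P$. If $p\to0$, the total variation distance between $\bar P$ and $P_0$ converges to 0.*

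*Proof.* Put $\bar R=M^{-1}\sum_iR_i$ and $\tilde R=M^{-1}\sum_iR_i1(G_i)$. Then $E_0|\bar R-\tilde R|\le p$ and $E_0\tilde R^2\le1+o(1)$. The power of a test $\phi$ is at most $p+(E_0\tilde R^2\,E_0\phi)^{1/2}$. If $p\to0$ then $E_0\tilde R\to1$, so $\tilde R\to1$ in $L^2$ and $\bar R\to1$ in $L^1$. ∎

Next we construct two families of strips. Fix $K\ge1$, let $x_0$ be the centre of $\mathcal D$, and put $\rho=\max(h,r^{-1})$. Let $S_1$ be a family of $M_1\asymp\rho^2/(\delta h)$ parallel $\delta\times h$ strips, centred within $\rho$ of $x_0$, whose concentric $K\delta\times h$ enlargements are disjoint.

Put $D=\lceil h/(r^3\delta)\rceil$. Let $S_2$ consist of the rotations of $S_1$ about $x_0$ through the angles $ir^3\delta/h$, for $0\le i<D$. These angles lie in $[0,1)$, and $S_2$ has $M_2=DM_1$ members. Thus
$$M_j\ge C^{-1}r^{-5}e^{\Lambda_j},\qquad j=1,2. \tag{4.10}$$
If the direction indices of two strips differ by $i\ge1$, their enlargements intersect in an area of at most
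$$K^2\delta^2/\sin(ir^3\delta/h)\le2K^2\delta h/(ir^3). \tag{4.11}$$

For the rest of this subsection take $K=1$, $M=M_2$ and $f=f_0\equiv\kappa$. Put $t=\Lambda_2-10\log r$. Assume that $n\le2n_0$, and that either $\mu\ge1$ or $n\le q(\mu,t)$. For $\mathcal A\in S_2$, let $P_{\mathcal A}$ be the law obtained by adding $n$ independent uniform points in $\mathcal A$. With $N=N(\mathcal A)$, its density is
$$R_{\mathcal A}=N(N-1)\cdots(N-n+1)/\mu^n=\pi(N-n)/\pi(N),$$
where $\pi$ is the Poisson$(\mu)$ mass function.

Let $G_{\mathcal A}=\{N\le\mu+q(\mu,t)\}$. If $N\le\mu$ then $R_{\mathcal A}\le1$. Otherwise we use $\max\pi\le C\max(\mu,1)^{-1/2}$ and Stirling's bound $1/\pi(N)\le eN^{1/2}\exp\{\mu\,\xi(N/\mu-1)\}$. On $G_{\mathcal A}$ we have $N\le Cr\max(\mu,1)$, by (4.1). Hence, by (4.10),
$$R_{\mathcal A}\le Cr^{1/2}e^t\le Cr^{-9/2}M\quad\text{on }G_{\mathcal A}. \tag{4.12}$$
The quantity $Q=\max(1,\mu^{-n})$ obeys the same bound. Indeed, if $\mu<1$ then the value $N=n$ is permitted by $G_{\mathcal A}$, and there $R_{\mathcal A}=n!/\mu^n\ge\mu^{-n}$.

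Let $\mathcal A'\ne\mathcal A$ meet $\mathcal A$ in area $a\delta h$. Classify pairs of ordered $n$-tuples of points, one from each strip, by the number $k$ of points they share. The factorial moment formula for Poisson processes then gives
$$E_0(R_{\mathcal A}R_{\mathcal A'})=\sum_{k=0}^n\binom nk^2k!\,(a/\mu)^k\le\sum_{k=0}^n\frac{(n^2a/\mu)^k}{k!}.$$
For parallel strips $a=0$. Otherwise, put $y=n^2/\max(\mu,1)$, which is $O(r^2)$ by (4.1). Then (4.11) implies $ya\le1/i$, and so
$$E_0(R_{\mathcal A}R_{\mathcal A'})\le1+n^2a/\mu+Q(ya)^2\le1+n^2a/\mu+Qya/i .$$
For fixed $\mathcal A$, the values of $a$ for strips in any one direction sum to at most 1. Each value of $i$ arises from at most two directions. Therefore
$$M^{-1}\sum_{\mathcal A'\ne\mathcal A}E_0(R_{\mathcal A}R_{\mathcal A'})\le1+\frac{n^2}{\mu M_1}+\frac{2Qy(1+\log D)}M .$$
The last term is $O(r^{-3/2})$, by the bound on $Q$. Since $\mu M_1\ge C^{-1}\ell/r^2$ and $n^2\le C(\mu r+r^2)$, the middle term is $O(r^3\delta h+r^4/\ell)=o(1)$. Lemma 4.2 thus applies, with
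$$p=P\{Y-\mu>q(\mu,t)-n\},\qquad Y\sim\text{Poisson}(\mu).$$

In Case I of Theorem 3.3 we have $n\le(1-\frac12\eta)\,q(\mu,t)$, so the assumptions on $n$ hold. Chebyshev's inequality and (4.1) give $p=O(1/t)\to0$, as required.

In Theorem 3.4(b) there is nothing to prove when $n>2n_0$, since the bound then converges to 1. When $n\le2n_0$, the central limit theorem and (4.2) give $p=\Phi\{(n-n_0)/\mu^{1/2}\}+o(1)$. Some strip in $S_2$ has power no greater than the average, and this proves Theorem 3.4(b).

*4.5. Proof of Theorem 3.3 in Case II.* The least favourable cross-section of the line is obtained by duality.

**Lemma 4.3.** *Let $j\in\{1,2\}$, $s\ge0$ and $0<\alpha<1$. There exist $g,u\in C_c^\infty(\mathbb R)$, and a constant $c\in[-1,1]$ with $c=0$ if $j=1$, such that $g\ge0$, $g$ vanishes outside $I$, and*
$$\int g\ge\alpha\,\omega_j(1,s),\qquad \|g-u\|_2\le s,\qquad |u''-c|\le a_j .$$

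*Proof.* Write $\omega=\omega_j(1,s)$, $V_1=C_c^\infty(\mathbb R)$ and $V_2=\{\Psi\in V_1:\int\Psi=0\}$. For $\Psi\in V_j$,
$$a_j\|\Psi\|_1+s\|\Psi''\|_2\ge\omega\min_I\Psi'' .$$
This is trivial if the minimum is not positive, and otherwise follows from the definition of $\omega$ on dividing by the minimum. So the sublinear functional
$$(\phi_1,\phi_2,\phi_3)\mapsto a_j\|\phi_1\|_1+s\|\phi_2\|_2+\omega\max_I\phi_3$$
on $L^1\times L^2\times C(I)$ is nonnegative on the subspace $\{(\Psi,\Psi'',-\Psi''|_I):\Psi\in V_j\}$. By the Hahn–Banach theorem it dominates a linear functional that vanishes on this subspace. Hence there are functions $v$ and $z$, with $|v|\le a_j$ and $\|z\|_2\le s$, and a positive measure $G$ on $I$ of mass $\omega$, such that
$$\int v\Psi+\int z\Psi''=\int\Psi''\,dG\qquad\text{for all }\Psi\in V_j .$$

Thus the distribution $u=G-z$ satisfies $u''=v+c$ for a constant $c$, which is 0 if $j=1$. In particular $u$ is a $C^1$ function, and $G$ has density $g=u+z$. Outside $I$ we have $u=-z\in L^2$. Since $u''$ is bounded, $u$ and $u'$ converge to 0 at infinity. This forces $|c|\le a_j$.

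It remains to regularise. Multiply $u$ by a smooth cutoff that equals 1 on $[-A,A]$ and falls to 0, with a fixed profile, over the adjacent unit intervals. This does not increase $\|g-u\|_2$. Because $0\in[c-a_j,c+a_j]$, the new function satisfies $|u''-c|\le a_j+o(1)$ as $A\to\infty$.

Now convolve both $g$ and $u$ with a smooth probability density supported on $[-\frac12\lambda,\frac12\lambda]$. Replace each resulting function $\phi(y)$ by $(1+\lambda)^{-3}\phi\{(1+\lambda)y\}$, and replace $c$ by $c/(1+\lambda)$. The support of $g$ is again in $I$, its integral is $(1+\lambda)^{-4}\omega$, and $\|g-u\|_2\le s$. The bound on $|u''-c|$ is divided by $1+\lambda$. Taking $\lambda$ small and then $A$ large completes the proof. ∎

Let $j$ attain the maximum in (4.3), put $s=s_j$, and choose $\alpha<1$ with $\alpha^3>1-\eta$. Take $g$, $u$ and $c$ from Lemma 4.3. Let $\chi$ be smooth and supported in $I$, with $0\le\chi\le1$ and $\int\chi\ge\alpha$. Construct $S_j$ with $K$ so large that $u$ vanishes outside $KI$. For $\mathcal A\in S_j$ define
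$$u_{\mathcal A}(x)=\alpha L\delta^2\chi(x_1/h)\,u(x_2/\delta),\qquad g_{\mathcal A}(x)=\alpha L\delta^2\chi(x_1/h)\,g(x_2/\delta),\qquad z_{\mathcal A}=g_{\mathcal A}-u_{\mathcal A}.$$
In the coordinates of $\mathcal A$, the Hessian of $u_{\mathcal A}$ is $\alpha L\operatorname{diag}(0,\chi u'')+O(\delta/h)$. We shall choose $f_0$ so that both $f_0$ and every $f_{\mathcal A}=f_0-u_{\mathcal A}$ belong to $\mathcal F$.

If $j=1$, take
$$f_0=\kappa+\tfrac12\sum_{\mathcal A\in S_1}u_{\mathcal A}.$$
The summands have disjoint supports, and $|u''|\le2$. So the Hessians of $f_0$ and $f_{\mathcal A}$ have operator norm at most $\alpha L+o(1)$.

If $j=2$, take
$$f_0(x)=\kappa+\alpha cL\int_0^{|x-x_0|}\varphi(t)\,dt .$$
Here $\varphi$ is a fixed smooth function with $\varphi(t)=t$ near 0 and $|\varphi'|\le1$, whose support is small enough to keep $f_0$ strictly between $f_-$ and $f_+$. The Hessian of $f_0$ has eigenvalues $\alpha cL\varphi'(t)$ and $\alpha cL\varphi(t)/t$, where $t=|x-x_0|$, so its norm is at most $\alpha L$. Since $\rho\to0$, it equals $\alpha cL$ times the identity on the support of each $u_{\mathcal A}$. There the Hessian of $f_{\mathcal A}$ is
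$$\alpha L\operatorname{diag}(c,\,c-\chi u'')+o(1).$$
This has norm at most $\alpha L+o(1)$, because $|c|\le1$ and $|c-u''|\le1$.

In both cases, therefore, $f_0,f_{\mathcal A}\in\mathcal F$. Both functions equal $\kappa+O(\rho^2)$ on the enlarged strips, which gives the closeness to $\kappa$ required by the theorem.

Choose $\mathcal A$ uniformly from $S_j$, use the background intensity $\ell f_{\mathcal A}$, and add an independent Poisson process of intensity $\ell g_{\mathcal A}$. The added points lie in $\mathcal A$. Their expected number is
$$\alpha b\int\chi\int g\ \ge\ \alpha^3b\,\omega_j(1,s)\ \sim\ \alpha^3n^*\to\infty .$$
So there are at least $n$ of them with probability converging to 1. Conditioning on that event changes the law by $o(1)$ in total variation, and it suffices to treat the unconditioned law.

Given $\mathcal A$, the data are Poisson with intensity $\ell(f_0+z_{\mathcal A})$. Call this law $P_{\mathcal A}$, and let $P_0$ correspond to $\ell f_0$. If $s=0$ then $z_{\mathcal A}=0$, and the two laws coincide. Suppose $s>0$. Then $bs\sim\sigma_j$, so $\ell h\delta^5\asymp r$. Also $|z_{\mathcal A}|\le C\delta^2$, and
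$$\ell\int z_{\mathcal A}^2/f_0\le\{1+o(1)\}\,\alpha^2b^2s^2/\mu\sim2\alpha^2\Lambda_j .$$

Let $R_{\mathcal A}=dP_{\mathcal A}/dP_0$. Under $P_{\mathcal A}$, the mean and variance of $\log R_{\mathcal A}$ are, respectively,
$$\ell\int f_0\,\xi(z_{\mathcal A}/f_0)\le\{\alpha^2+o(1)\}\Lambda_j,\qquad \ell\int(f_0+z_{\mathcal A})\log^2(1+z_{\mathcal A}/f_0)=O(\Lambda_j).$$
Hence $G_{\mathcal A}=\{\log R_{\mathcal A}\le\alpha\Lambda_j\}$ has $P_{\mathcal A}$-probability converging to 1, uniformly in $\mathcal A$. On this event $R_{\mathcal A}=o(M_j)$, by (4.10).

Finally, for $\mathcal A\ne\mathcal A'$ the enlargements are either disjoint or satisfy (4.11). Therefore
$$E_0(R_{\mathcal A}R_{\mathcal A'})=\exp\Big(\ell\int z_{\mathcal A}z_{\mathcal A'}/f_0\Big)\le\exp\big(C\ell h\delta^5/r^3\big)=1+o(1).$$
Lemma 4.2 applies with $p\to0$, and this completes the proof of Theorem 3.3.

## REFERENCES

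ARIAS-CASTRO, E., DONOHO, D.L. AND HUO, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* **51**, 2402–2425.

ARIAS-CASTRO, E., DONOHO, D.L. AND HUO, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.* **34**, 326–349.

ARIAS-CASTRO, E. AND WANG, M. (2015). The sparse Poisson means model. *Electron. J. Statist.* **9**, 2170–2201.

DONOHO, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

DÜMBGEN, L. AND SPOKOINY, V.G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.

HALL, P., TAJVIDI, N. AND MALIN, P.E. (2006). Locating lines among scattered points. *Bernoulli* **12**, 821–839.

INGSTER, YU.I. AND SUSLINA, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

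KÖNIG, C., MUNK, A. AND WERNER, F. (2020). Multidimensional multiscale scanning in exponential families: limit theory and statistical consequences. *Ann. Statist.* **48**, 655–678.

LEPSKI, O.V. AND TSYBAKOV, A.B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* **117**, 17–48.

LEZAMA, J., MOREL, J.-M., RANDALL, G. AND GROMPONE VON GIOI, R. (2015). A contrario 2D point alignment detection. *IEEE Trans. Pattern Anal. Machine Intell.* **37**, 499–512.

NATTERER, F. (1986). *The Mathematics of Computerized Tomography*. Teubner, Stuttgart.

RIVERA, C. AND WALTHER, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Statist.* **40**, 752–769.

SHARPNACK, J. AND ARIAS-CASTRO, E. (2016). Exact asymptotics for the scan statistic and fast alternatives. *Electron. J. Statist.* **10**, 2641–2684.

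WALTHER, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. *Ann. Statist.* **38**, 1010–1033.
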